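# From Integrals Back to Tails: A Black-Box Separation and Approximation Schemes for Decomposable Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete integral of a boolean formula is the total weight of its models. The algorithms WISH and SWITCH reduce it to optimization and to the computation of *tails*, the numbers of models above given weight thresholds. We ask whether these reductions can be reversed when weights are products of literal weights.

Our main result is that no efficient black-box reversal exists, even from exact integrals. Suppose an oracle integrates an unknown downward closed subset of $\{0,1\}^n$ exactly, under any integer literal weights. Then a randomized algorithm needs queries of total bit length $\Omega(2^{n/2}/\sqrt n)$ just to decide whether a certain tail is zero. This matches interpolation up to a factor polynomial in $n$. The same argument excludes a fully polynomial approximation scheme for budgeted matroid bases, even with an exact oracle for the basis generating polynomial.

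We then obtain the reversal for two decomposable representations, with one threshold and coefficients in binary. Tails of every DNNF circuit admit a fully polynomial randomized approximation scheme. Tails of every integer tree tensor network with non-negative values admit a deterministic one, even when the network computes these values through cancellations.

## 1 Introduction

Discrete integration, or weighted model counting, asks for the sum of the weights of the assignments that satisfy a formula $F$. Two other quantities describe the same weights. The *tail* at $u$ is the number of models of weight at least $u$. The *quantile* of rank $K$ is the weight of the $K$-th heaviest model, so rank one is optimization.

Exact integration is #P-hard [17], and hashing-based methods approach it through these other quantities. WISH, due to Ermon et al. [11], estimates quantiles with an optimization oracle. SWITCH, due to de Colnet and Meel [9], estimates tails with an NP oracle, and their paper shows that the two methods are dual. Both treat optimization and threshold queries as the simpler tasks. This leaves a basic question: if we can integrate $F$ under all literal weights, can we optimize over $F$ and approximate its tails?

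The usual argument says yes. Write the weight as $z^{s(\sigma)}$ for an integer linear *score* $s$ and take $z$ large. The digits of the integral then give the number of models of each score. However, the numbers involved have length proportional to the magnitude of the scores. Celis et al. [5] obtain this pseudo-polynomial bound for any family with an exact evaluation oracle. They also show that exact tails are #P-hard for scores in binary. That does not settle approximation, since counting knapsack solutions is #P-hard and yet has an approximation scheme [12].

Our first contribution is to show that the pseudo-polynomial cost cannot be avoided in the oracle model, for optimization or for any multiplicative approximation of tails (Theorem 1). The bound is unconditional, allows adaptive and randomized queries, and is tight up to a factor polynomial in $n$. The resulting picture for general families is as follows.

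| Available | Scores in unary | Scores in binary |
|---|---|---|
| Exact integrals | exact tails [5] | no efficient black-box reduction (Theorem 1) |
| Approximate integrals | tails can be NP-hard to approximate (Proposition 1) | the same |

The bound extends to matroids. Doron-Arad et al. [10] rule out a fully polynomial scheme for budgeted matroid optimization with an independence oracle. For spanning trees one also has the matrix-tree theorem, which yields such a scheme if the budget may be slightly exceeded [13]. Theorem 2 shows that matroid structure and an exact integration oracle together cannot remove this excess.

Our second contribution is a pair of algorithms for decomposable representations. Approximation schemes for tails are known for knapsack and small-space sources [12], paths in acyclic graphs [16], and acyclic joins [1]. These schemes add up non-negative contributions of derivations, and we remove two restrictions of that approach.

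- Theorem 3 counts *assignments* of a DNNF circuit, although one assignment may have exponentially many derivations. The counting schemes for automata [3] and DNNF [15] give this directly only for scores in unary.
- Theorem 4 allows contributions of both signs, provided the computation follows one tree. The error is relative whenever the final values are non-negative.

Section 2 fixes notation. Section 3 presents the lower bounds and Section 4 the algorithms. Section 5 concludes. Proofs omitted from the text are in the appendix.

## 2 Preliminaries and Notations

We identify a formula with its set of models $F\subseteq\{0,1\}^n$, and an assignment $\sigma$ with the set of its ones, of size $|\sigma|$. The set $F$ is *downward closed* if it contains every subset of each of its members.

**Scores and tails.** Given integers $s_1,\dots,s_n$ in binary, not all zero, let $s(\sigma)=\sum_i s_i\sigma_i$ and $W=\sum_i|s_i|$. For $f:\{0,1\}^n\to\mathbb Z$ and an integer $u$, put
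$$\tau_f(u)=\sum_{\sigma:\ s(\sigma)\ge u}f(\sigma).$$
We write $\tau_F$ when $f$ is the indicator of $F$. For $f\ge0$, the quantile of rank $K$ is the largest $u$ with $\tau_f(u)\ge K$.

**Literal weights.** Thresholds on scores and thresholds on products $\rho(\sigma)=\prod_i\rho_i(\sigma_i)$ of positive rationals translate into each other in polynomial time.

Given scores, take $C=4W^2$, $\rho_i(0)=1$ and $\rho_i(1)=1+s_i/C$. Then $|\rho(\sigma)-1-s(\sigma)/C|\le (W/C)^2=1/(4C)$. Hence $s(\sigma)\ge u$ exactly when $\rho(\sigma)\ge1+(u-\frac12)/C$.

Conversely, if $\rho(\sigma)$ is below a rational threshold, their ratio has polynomial bit length and so is at most $1-2^{-\mathrm{poly}}$. It suffices to round the logarithms to polynomially many bits and place the threshold inside this gap.

**Integration oracle.** A query $\lambda$ consists of integers $\lambda_i(0),\lambda_i(1)$ for each variable. Its answer and its *length* are
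$$Z_F(\lambda)=\sum_{\sigma\in F}\prod_i\lambda_i(\sigma_i),\qquad \ell(\lambda)=1+\sum_i\big\lceil\log_2(1+|\lambda_i(0)|+|\lambda_i(1)|)\big\rceil .$$
Note that $|Z_F(\lambda)|<2^{\ell(\lambda)-1}$. Rational weights are handled by clearing denominators. Zero weights fix variables, so the oracle also provides membership tests, marginals and samples.

The *cost* of an algorithm is the worst-case total length of its queries. All other computation is free.

**DNNF circuits.** A DNNF [7] is a circuit with literals at the leaves and binary $\vee$ and $\wedge$ gates, where the two children of each $\wedge$ gate have disjoint variables. Let $V_g$ be the set of variables below gate $g$, and $|D|$ the number of gates of $D$, leaves included.

After standard polynomial-time preprocessing, a satisfiable DNNF has no constants, mentions all variables, and is *smooth*: the children of each $\vee$ gate have the same variables. We assume this form. Satisfiability of a DNNF is decidable in linear time.

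We use the following theorem of Meel and de Colnet [15]. *There is a randomized algorithm $\mathsf{Count}(D,\gamma,\delta)$ that, with probability at least $1-\delta$, returns the number of models of a DNNF $D$ within a factor $1+\gamma$, in time polynomial in $|D|$, $1/\gamma$ and $\log(1/\delta)$.* An algorithm with this guarantee is called an FPRAS.

**Tree networks.** A tree network of width $r$ is a rooted binary tree whose leaves are the $n$ variables. Each node $v$ computes a function $f_v$ from assignments of the variables below it to integer vectors of dimension at most $r$. A leaf lists its two vectors. A node with children $v',v''$ has an integer bilinear map $B_v$, and
$$f_v(x',x'')=B_v\big(f_{v'}(x'),f_{v''}(x'')\big).$$
The root has dimension one and computes $f$. Coefficients may be negative, and $A\ge1$ bounds their absolute values.

## 3 A Framework for Black-Box Reductions

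### 3.1 From discrete integration to tails

Let $z=2^{n+1}$. Set $(\lambda_i(0),\lambda_i(1))$ to $(1,z^{s_i})$ if $s_i\ge0$, and to $(z^{-s_i},1)$ otherwise. The base-$z$ digits of $Z_F(\lambda)$ are the numbers of models of each score. So all tails can be found exactly at cost $O(nW)$. We show next that the dependence on $W$ is essentially optimal.

### 3.2 From discrete integration to optimization

Let $n=2m$ and write assignments as pairs $(a,b)$ of $m$-bit strings. Fix distinct strings $a_1,\dots,a_N$, and a set $F_0$ that contains none of the pairs $(a_i,a_j)$. For an $N\times N$ matrix $M$ with entries in $\{0,1\}$, define
$$F_M=F_0\cup\{(a_i,a_j):M_{ij}=1\}.$$

**Lemma 1.** *Suppose a randomized algorithm with the integration oracle for $F_M$ decides whether $M$ has a non-zero diagonal entry, with probability at least $2/3$ for every upper triangular $M$. Then its cost exceeds $N/200$.*

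The idea is that a query applies the same linear map to every row of $M$ and then combines the results. Fill the entries above the diagonal at random. From one row to the row above it, the image gains one random term, so its entropy can only grow. This entropy never exceeds the cost. In most rows, therefore, one extra term barely changes the distribution, and a diagonal entry planted there goes unnoticed. Independence between rows makes this argument robust to adaptive queries. The use of entropy increments to obtain approximate invariance under shifts comes from the theory of random walks [14].

To apply the lemma, let $m$ be even and $\operatorname{bin}(a)=\sum_{k}2^{k-1}a[k]$. Let $a_1,\dots,a_N$ be the strings with $m/2$ ones, in increasing order of $\operatorname{bin}$. Then $N=\binom m{m/2}\ge 2^{n/2}/\sqrt n$. Take $F_0=\{\sigma:|\sigma|<m\}$, which makes every $F_M$ downward closed, and set
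$$s(a,b)=2^m(|a|+|b|)+\operatorname{bin}(a)-\operatorname{bin}(b),\qquad u=m2^m.$$
All coefficients are positive, and $W=n2^{n/2}$. Members of $F_0$ score less than $u$, while $(a_i,a_j)$ scores at least $u$ exactly when $i\ge j$. For upper triangular $M$, it follows that $\tau_{F_M}(u)>0$ exactly when the diagonal is non-zero. Lemma 1 gives our main theorem.

**Theorem 1.** *For every $n$ divisible by 4, there are positive scores with $W=n2^{n/2}$ and a threshold $u$ with the following property. Every randomized algorithm that uses the integration oracle to decide whether $\tau_F(u)>0$, with probability at least $2/3$ for every downward closed $F$, has cost greater than*
$$\frac{2^{n/2}}{200\sqrt n}=\frac{W}{200\,n^{3/2}}.$$

The same bound holds for finding a model of maximum score, and for approximating the tail within any factor. By Section 2, it also holds for finding the heaviest model under literal weights of $O(n)$ bits each.

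### 3.3 From discrete integration to budgeted optimization

Linear optimization over a matroid is easy, so one might hope that matroids escape this bound. In the *budgeted basis* problem, each element has a positive integer profit and price. The goal is the largest profit of a basis whose price is within a given budget.

**Theorem 2.** *Let $n$ be divisible by 4. Suppose a randomized algorithm has the integration oracle for the bases of an arbitrary matroid on $n$ elements. If it returns a value in $[(1-n^{-2})\mathrm{OPT},\mathrm{OPT}]$ for the budgeted basis problem with probability at least $2/3$, then its cost is $\Omega(2^{n/2}/n^{5/2})$. This holds even for profits at most $n$ and prices of $O(n)$ bits.*

The proof places the matrix of Lemma 1 in one profit level of a paving matroid. Hiding information in such a level is the idea of [10]. There it is hidden from membership queries, whereas here it must be hidden from exact sums over all bases.

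### 3.4 On the limitations of approximate integrals

The method of Section 3.1 needs every digit of the integral. With approximate integrals, small scores are already difficult, and no oracle is needed to show it. The following simple example also confines the hard part to one level.

**Proposition 1.** *There is a class of formulas whose integrals admit an FPRAS under all non-negative rational literal weights, but whose tails are NP-hard to approximate within a factor $2^{\sqrt n}$, even for scores in $\{0,-1\}$.*

## 4 Algorithms

By Section 3, an efficient algorithm for tails must use more than the ability to integrate. Our two algorithms work from the leaves of a representation to its root, and round partial scores down to a short list of quantiles. For non-negative sums over derivations, this is the approach of [12,16,1]. The new points are the control of overlapping derivations and a notion of quantile for signed vectors. Throughout, $0<\varepsilon,\delta<1$.

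### 4.1 Tails by scalar quantiles: RoundDNNF

We allow slightly more general scores. Give each gate $g$ of a smooth DNNF $D$ an integer label $e_g$, and define values as follows.

- A leaf has value $e_g$ if its literal is true, and $-\infty$ otherwise.
- An $\wedge$ gate has value $e_g$ plus the sum of the values of its children.
- An $\vee$ gate has value $e_g$ plus the maximum of the values of its children.

Let $s_D(\sigma)$ be the value of the output gate $o$, and let $\tau_D(u)=|\{\sigma:s_D(\sigma)\ge u\}|$. Labelling each positive literal of variable $i$ by $s_i$, and all other gates by zero, recovers the tails of Section 2. General labels also express the score of the best run of an automaton on a word of fixed length.

The algorithm chooses a finite set $Q_g$ of integers for each gate. Let $\mathrm{raw}_g$ be the value of $g$ computed from the rounded values of its children. Its own rounded value $\mathrm{val}_g$ is the largest element of $Q_g\cup\{-\infty\}$ that is at most $\mathrm{raw}_g$. Both are functions on $\{0,1\}^{V_g}$. Write $\lceil t\rceil_g$ for the least element of $Q_g$ that is at least $t$.

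We maintain DNNF circuits $C_g(t)$ for the condition $\mathrm{raw}_g\ge t$. The condition $\mathrm{val}_g\ge t$ is then expressed by $C^*_g(t)=C_g(\lceil t\rceil_g)$, or by *false* if $\lceil t\rceil_g$ does not exist. At a leaf, $C_g(e_g)$ is the literal. At a gate with children $g',g''$,
$$C_g(t)=\begin{cases}C^*_{g'}(t-e_g)\vee C^*_{g''}(t-e_g)&\text{for an }\vee\text{ gate},\\[2pt] \bigvee_{q\in Q_{g'}}\big(C_{g'}(q)\wedge C^*_{g''}(t-e_g-q)\big)&\text{for an }\wedge\text{ gate}.\end{cases}\tag{1}$$
The conjunctions are decomposable. Subcircuits are shared, and models of $C_g(t)$ are counted over $V_g$.

**Algorithm 1** RoundDNNF$(D,\varepsilon,\delta)$

1. Set $\gamma\leftarrow\varepsilon/(4|D|)$ and $J\leftarrow2+\lfloor n/\log_2(1+\gamma)\rfloor$.
2. For each gate $g$, children first:
   - Let $T_g$ be $\{e_g\}$ at a leaf, $e_g+(Q_{g'}\cup Q_{g''})$ at an $\vee$ gate, and $e_g+Q_{g'}+Q_{g''}$ at an $\wedge$ gate.
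   - Build $C_g(t)$ for each $t\in T_g$, and discard $t$ if it is unsatisfiable.
   - For each remaining $t$, set $\hat n_g(t)\leftarrow\mathsf{Count}(C_g(t),\gamma,\delta/(|D|J^2))$, clipped to $[1,2^n]$.
   - Group these $t$ by $\lfloor\log_{1+\gamma}\hat n_g(t)\rfloor$. Let $Q_g$ consist of the largest member of each group.
3. Return the step function $\hat\tau(u)=\hat n_o(\lceil u\rceil_o)$, with value zero when $\lceil u\rceil_o$ does not exist.

Thus $Q_g$ approximates the base-$(1+\gamma)$ quantiles of [9], taken at an internal gate. In the next two lemmas, we assume that every call to $\mathsf{Count}$ is accurate.

**Lemma 2.** *For every gate $g$ and integer $t$,*
$$|\{x:\mathrm{val}_g(x)\ge t\}|\ge(1-3\gamma)\,|\{x:\mathrm{raw}_g(x)\ge t\}|.$$

These errors cannot simply be propagated upward. The children of an $\vee$ gate may overlap, so the resulting bound could double at each level. We instead measure the effect of each rounding directly at the output.

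**Lemma 3.** *For every integer $u$,*
$$|\{\sigma:\mathrm{val}_o(\sigma)\ge u\}|\ge(1-3\gamma)^{|D|}\,\tau_D(u).$$

**Theorem 3.** *For every smooth DNNF $D$ with integer labels in binary, RoundDNNF runs in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, the following hold for all $u$ simultaneously.*

1. *$|\hat\tau(u)-\tau_D(u)|\le\varepsilon\,\tau_D(u)$.*
2. *The polynomial-size DNNF $C_o^*(u)$ accepts only assignments with $s_D(\sigma)\ge u$, and it accepts at least a fraction $1-\varepsilon$ of them.*

Some loss in the second item is necessary, since an exact DNNF for a single linear threshold can require size $2^{\Omega(\sqrt n)}$ [8].

### 4.2 Tails by vector quantiles: RoundNet

In a tree network, the partial assignments of a given score contribute a vector. A small change in each coordinate may become a large relative error after cancellation. We therefore merge contributions only while their sum is a small combination of contributions with higher scores. Every later linear map preserves this relation.

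This rule is a quantitative version of the rank-based pruning that Bodlaender et al. [4] use for optimization. Its analysis uses a determinant potential, as in online row sampling [6].

**Algorithm 2** RoundNet$(f,s,\varepsilon)$

1. Set $\gamma\leftarrow\varepsilon/n$. At the leaf $v$ of variable $i$, let $L_v$ be the list $(0,f_v(0)),(s_i,f_v(1))$.
2. For each internal node $v$, children first:
   - Form the pairs $(t'+t'',B_v(d',d''))$ for all $(t',d')\in L_{v'}$ and $(t'',d'')\in L_{v''}$.
   - Add up the vectors of equal score, and sort the result as $(t_1,d_1),\dots,(t_p,d_p)$ with $t_1>\dots>t_p$.
   - Start with $L_v$ empty and $\Delta=0$. Let $G$ denote the matrix whose columns are the vectors currently in $L_v$.
   - For $j=1,\dots,p$, add $d_j$ to $\Delta$. If no real vector $a$ has $Ga=\Delta$ and $\|a\|_2\le\gamma$, append $(t_j,\Delta)$ to $L_v$ and reset $\Delta$ to zero.
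3. Return $\hat\tau(u)=\sum_{(t,d)\in L_{\rm root},\ t\ge u}d$.

When $G$ has no columns, $Ga$ is the zero vector. The test is performed exactly, by computing the solution of least norm over the rationals.

**Lemma 4.** *Let $R=(2rA)^{2n}$. At each internal node, $|L_v|\le r+4r^2\gamma^{-2}\ln R$. At the end of iteration $j$, every real vector $\varphi$ satisfies*
$$|\langle\varphi,\Delta\rangle|\le\gamma\sum_{i\le j}|\langle\varphi,d_i\rangle|.$$

**Theorem 4.** *For every integer tree network $f$ and all scores in binary, RoundNet runs deterministically in time polynomial in $n$, $r$, $\log A$, $\log W$ and $1/\varepsilon$. For all $u$,*
$$|\hat\tau(u)-\tau_f(u)|\le\varepsilon\,\tau_{|f|}(u).$$
*In particular, the error is relative if $f\ge0$, whatever the signs of the coefficients.*

Networks on a common tree can be added and multiplied, which adds and multiplies their widths. The theorem therefore covers the complement $1-f$ of any boolean-valued network and the square of any network. Combined with the determinant method of [4], it also gives the following.

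**Corollary 1.** *Given a connected graph with integer edge lengths in binary, two terminals, and a branch decomposition of width $k$, the number of Hamiltonian paths between the terminals of length at most $u$ can be approximated deterministically to relative error $\varepsilon$. The running time is $2^{O(k)}$ times a polynomial in the input length and $1/\varepsilon$.*

### 4.3 On the extension to quantiles and other weight functions

Suppose $\hat\tau$ approximates all tails to relative error $\varepsilon$, as in Theorem 3 or in Theorem 4 with $f\ge0$. Let $K$ be positive and at most $1-\varepsilon$ times the total count. The largest $q$ with $\hat\tau(q)\ge K$ satisfies
$$\tau(q)\ge K/(1+\varepsilon)\qquad\text{and}\qquad\tau(q+1)<K/(1-\varepsilon).$$
So quantiles are found with a small relative error in rank, even for $K$ given in binary.

For a linear score and any non-negative non-decreasing function $\psi$, summation by parts gives
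$$\sum_\sigma f(\sigma)\psi(s(\sigma))=\psi(-W)\tau_f(-W)+\sum_{u=-W+1}^{W}\big(\psi(u)-\psi(u-1)\big)\tau_f(u).$$
All coefficients are non-negative, so substituting $\hat\tau$ gives relative error $\varepsilon$. The sum telescopes on each step of $\hat\tau$, so polynomially many evaluations of $\psi$ suffice.

The theorems cannot be extended to two arbitrary thresholds unless NP = RP, because $s(\sigma)\ge u$ and $-s(\sigma)\ge-u$ together express Subset Sum.

## 5 Conclusion

We have studied the converse of the reductions behind WISH and SWITCH. In the oracle model, optimization can be exponentially more expensive than exact integration, and reading tails from the digits of one large integral is essentially optimal. For DNNF circuits and for tree networks with non-negative values, all tails can be approximated in polynomial time.

The hard families in Theorems 1 and 2 have exponentially long descriptions, and we do not prove hardness for explicit formulas with easy exact integrals. If a small arithmetic circuit computes the integral, optimization reduces to finding the degree of a polynomial given by a straight-line program. An NP-hardness proof in that setting would thus carry over to the problem DegSLP of [2]. We also leave open whether Theorem 4 holds for signed decomposable circuits that do not follow a single tree.

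## References

1. Abo Khamis, M., Im, S., Moseley, B., Pruhs, K., Samadian, A.: Approximate aggregate queries under additive inequalities. In: Proc. of APOCS (2021)
2. Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., Miltersen, P.B.: On the complexity of numerical analysis. SIAM Journal on Computing (2009)
3. Arenas, M., Croquevielle, L.A., Jayaram, R., Riveros, C.: #NFA admits an FPRAS: Efficient enumeration, counting, and uniform generation for logspace classes. Journal of the ACM (2021)
4. Bodlaender, H.L., Cygan, M., Kratsch, S., Nederlof, J.: Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. Information and Computation (2015)
5. Celis, L.E., Deshpande, A., Kathuria, T., Straszak, D., Vishnoi, N.K.: On the complexity of constrained determinantal point processes. arXiv:1608.00554 (2017)
6. Cohen, M.B., Musco, C., Pachocki, J.: Online row sampling. In: Proc. of APPROX/RANDOM (2016)
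7. Darwiche, A.: Decomposable negation normal form. Journal of the ACM (2001)
8. de Colnet, A.: A lower bound on DNNF encodings of pseudo-Boolean constraints. In: Proc. of SAT (2020)
9. de Colnet, A., Meel, K.S.: Dual hashing-based algorithms for discrete integration. In: Proc. of CP (2019)
10. Doron-Arad, I., Kulik, A., Shachnai, H.: Lower bounds for matroid optimization problems with a linear constraint. In: Proc. of ICALP (2024)
11. Ermon, S., Gomes, C., Sabharwal, A., Selman, B.: Taming the curse of dimensionality: Discrete integration by hashing and optimization. In: Proc. of ICML (2013)
12. Gopalan, P., Klivans, A., Meka, R., Štefankovič, D., Vempala, S., Vigoda, E.: An FPTAS for #Knapsack and related counting problems. In: Proc. of FOCS (2011)
13. Hong, S.P., Chung, S.J., Park, B.H.: A fully polynomial bicriteria approximation scheme for the constrained spanning tree problem. Operations Research Letters (2004)
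14. Kaimanovich, V.A., Vershik, A.M.: Random walks on discrete groups: Boundary and entropy. Annals of Probability (1983)
15. Meel, K.S., de Colnet, A.: #CFG and #DNNF admit FPRAS. arXiv:2406.18224 (2024)
16. Mihalák, M., Šrámek, R., Widmayer, P.: Approximately counting approximately-shortest paths in directed acyclic graphs. Theory of Computing Systems (2016)
17. Valiant, L.G.: The complexity of computing the permanent. Theoretical Computer Science (1979)

## Appendix A: Proofs for Section 3

### Proof of Lemma 1

Suppose the cost is at most $B\le N/200$. Some query is necessary, so $B\ge1$ and $N\ge200$.

Consider two distributions on matrices. Under $\Pr_0$, the entries strictly above the diagonal are independent fair bits, and all other entries are zero. Under $\Pr_1$, we additionally set $M_{tt}=1$ for an independent uniform $t\in[N]$.

Fix the coins of the algorithm and consider its decision tree on upper triangular inputs. A query of length $\ell$ has fewer than $2^\ell$ possible answers, and the lengths along any path sum to at most $B$. By induction on the tree, there are at most $2^B$ leaves.

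*Row sums.* Fix a leaf, and let $\lambda^1,\dots,\lambda^q$ be the queries on its path. Define $x_i,y_j\in\mathbb Z^q$ by letting $x_i[k]$ be the weight of $a_i$ under the first half of $\lambda^k$, and $y_j[k]$ the weight of $a_j$ under the second half. Put $S_i=\sum_jM_{ij}y_j$. Then
$$Z_{F_M}(\lambda^k)=Z_{F_0}(\lambda^k)+\sum_i x_i[k]\,S_i[k].$$
The input reaches the leaf exactly when these $q$ numbers equal the answers on its path. This event, which we call $E$, is therefore determined by $(S_1,\dots,S_N)$.

The vectors $y_j$ depend only on the fixed leaf, and we do not condition on $E$. So the $S_i$ are independent under $\Pr_0$.

*Entropy.* For $0\le i\le N$, let $P_i$ be the law of $\sum_{j>i}\xi_jy_j$, where the $\xi_j$ are independent fair bits. For $i\ge1$, let $P_i^+$ be its translate by $y_i$, and let $\eta_i$ be the total variation distance between $P_i$ and $P_i^+$. The law of $S_i$ is $P_i$ under $\Pr_0$, and becomes $P_i^+$ when $M_{ii}$ is set to one.

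We have $P_{i-1}=(P_i+P_i^+)/2$, and translation preserves entropy. Both $P_i$ and $P_i^+$ are at distance $\eta_i/2$ from $P_{i-1}$. With entropy in bits, Pinsker's inequality gives
$$H(P_{i-1})-H(P_i)=\tfrac12\mathrm{KL}(P_i\|P_{i-1})+\tfrac12\mathrm{KL}(P_i^+\|P_{i-1})\ge\eta_i^2/2 .$$
On the support of $P_0$, coordinate $k$ has absolute value below $2^{\ell(\lambda^k)-1}$. Hence $H(P_0)\le B$. Summing over $i$ gives $\sum_i\eta_i^2\le2B$, and by Cauchy–Schwarz,
$$\frac1N\sum_i\eta_i\le\sqrt{2B/N}\le\frac1{10}.$$

*Comparison at the leaf.* On the support of $P_i$, define
$$h_i(z)=\max\{0,\ 1-P_i^+(z)/P_i(z)\}.$$
Under $\Pr_0$, the variables $h_i(S_i)$ are independent, lie in $[0,1]$, and have means $\eta_i$. By Hoeffding's inequality, their average $\bar h$ satisfies $\Pr_0[\bar h>1/5]\le e^{-N/50}$.

Planting at $t$ changes only the law of $S_t$, and $P_t^+\ge(1-h_t)P_t$ on the support of $P_t$. Thus $\Pr_1[E\mid t]\ge\mathbb E_0[\mathbf 1_E(1-h_t(S_t))]$. Averaging over $t$,
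$$\Pr\nolimits_1[E]\ge\mathbb E_0[\mathbf 1_E(1-\bar h)]\ge\tfrac45\Pr\nolimits_0[E]-e^{-N/50}.$$

*Summing over leaves.* Add this inequality over the leaves that answer "no". Since $2^Be^{-N/50}\le(2e^{-4})^{N/200}<0.04$,
$$\Pr\nolimits_1[\text{no}]\ge\tfrac45\Pr\nolimits_0[\text{no}]-0.04 .$$
This remains true after averaging over the coins. Correctness would give $\frac13\ge\frac8{15}-0.04$, a contradiction. ∎

### Proof of Theorem 2

Let $n=2m$, and give element $i\in[n]$ profit $i$. Among the $(m/2)$-subsets of $[m]$, take a largest family with a common sum. List it as $a_1,\dots,a_N$ in increasing order of $\operatorname{bin}$. There are at most $m^2$ possible sums, so
$$N\ge\binom m{m/2}\Big/m^2=\Omega(2^{n/2}/n^{5/2}).$$
All sets $(a_i,a_j)$ have size $m$ and the same profit $P<n^2$. Let $F_0$ consist of all $m$-subsets of $[n]$ whose profit is not $P$.

Each $F_M$ is the set of bases of a matroid. It contains $[m]$, whose profit is less than $P$. To check the exchange axiom, take $X,Y\in F_M$ and $e\in X\setminus Y$. If $|Y\setminus X|=1$, the only possible exchange produces $Y$. Otherwise, two elements $e',e''\in Y\setminus X$ give sets $X-e+e'$ and $X-e+e''$ of different profits. At least one of them lies in $F_0$.

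Set the budget to $2^mP$, and let
$$\operatorname{price}(a,b)=2^m\operatorname{profit}(a,b)-\operatorname{bin}(a)+\operatorname{bin}(b).$$
This is a linear function with positive coefficients of $O(n)$ bits. Since $|\operatorname{bin}(a)-\operatorname{bin}(b)|<2^m$, bases of profit above $P$ exceed the budget, and bases of profit below $P$ meet it. A basis $(a_i,a_j)$ meets it exactly when $j\le i$.

For upper triangular $M$, the optimum is therefore $P$ if the diagonal is non-zero, and at most $P-1$ otherwise. As $(1-n^{-2})P>P-1$, the algorithm distinguishes the two cases, and Lemma 1 applies. ∎

### Proof of Proposition 1

Let $\Gamma$ be a CNF formula on $x_1,\dots,x_h$, and let $L=16h$. Use variables $x\in\{0,1\}^{2h}$ and $y_{ij}$ for $i\le2h$, $j\le L$. Define
$$F=\big(|x|\ne h\ \vee\ \Gamma(x_1,\dots,x_h)\big)\wedge\bigwedge_{i,j}(y_{ij}\to x_i).$$
Here $n\le34h^2$. Take the score $-|x|$ and the threshold $-h$.

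*Hardness.* Each allowed $x$ has $2^{L|x|}$ extensions. If $\Gamma$ is satisfiable, some allowed $x$ has $|x|=h$, so the tail is at least $2^{Lh}$. Otherwise it is at most $2^{2h+L(h-1)}$. The ratio $2^{14h}$ exceeds $2^{2\sqrt n}$, so an approximation within $2^{\sqrt n}$ decides satisfiability.

*Integration.* Summing out $y$ leaves a non-negative product weight $\mu$ on $x$. Let $x^*$ take a heavier value in every coordinate. Put $U=\mu(\{x:|x|\ne h\})$ and $\Lambda=\{x:|x|=h\}\setminus\{x^*\}$.

For $x\in\Lambda$, flip the first coordinate at which $x$ differs from $x^*$. This does not decrease $\mu$, it leaves level $h$, and it is at most $2h$-to-one. Hence $\mu(\Lambda)\le2hU$.

A dynamic program that tracks the number of ones and agreement with $x^*$ computes $U$ and $\mu(\Lambda)$. If $\mu(\Lambda)>0$, it also samples from $\mu$ restricted to $\Lambda$. By Hoeffding's inequality, $O(h^2\varepsilon^{-2}\log(2/\delta))$ samples estimate the weight of the models of $\Gamma$ in $\Lambda$ within $\varepsilon U/2$, with probability $1-\delta$. The contribution of $x^*$ is computed directly. The integral is at least $U$, so this is an FPRAS. ∎

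## Appendix B: Proofs for Section 4

### Proof of Lemma 2

Let $n_g(t)=|\{x:\mathrm{raw}_g(x)\ge t\}|$, and assume $n_g(t)>0$. Every finite value of $\mathrm{raw}_g$ belongs to $T_g$. So the least $t'\in T_g$ with $t'\ge t$ exists and satisfies $n_g(t')=n_g(t)$.

Let $q\ge t'$ be the member of $Q_g$ chosen from the group of $t'$. Every $x$ with $\mathrm{raw}_g(x)\ge q$ has $\mathrm{val}_g(x)\ge t$. The number of these $x$ is
$$n_g(q)\ge\frac{\hat n_g(q)}{1+\gamma}\ge\frac{\hat n_g(t')}{(1+\gamma)^2}\ge\frac{n_g(t)}{(1+\gamma)^3}\ge(1-3\gamma)\,n_g(t).\qquad∎$$

### Proof of Lemma 3

Let $s^j$ be the output value when only the first $j$ gates in the processing order round their values. Then $s^0=s_D$ and $s^{|D|}=\mathrm{val}_o$.

Compare $s^{j-1}$ with $s^j$, and let $g$ be the $j$-th gate. Its output is $\mathrm{raw}_g$ in the first computation and $\mathrm{val}_g$ in the second. No gate above $g$ rounds in either computation. Write $\sigma=(x,y)$, where $x$ assigns $V_g$. We claim that, as a function of the output $\omega$ of $g$, the value of the circuit has the form
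$$\max\{\alpha(x,y),\ \omega+\beta(y)\},\tag{2}$$
where $\alpha$ and $\beta$ take values in $\mathbb Z\cup\{-\infty\}$ and do not depend on $\omega$.

We check this for each gate, from $g$ upward. At $g$, take $\alpha=-\infty$ and $\beta=0$. Any other gate not above $g$ has this form with $\beta=-\infty$. The form is preserved by taking a maximum and by adding a label. At an $\wedge$ gate above $g$, decomposability implies that only one child has $g$ in its subcircuit. The other child has no variable in $V_g$, so its value depends only on $y$, and we add it to both $\alpha$ and $\beta$. This proves (2).

An assignment with $s^{j-1}\ge u>s^j$ must therefore satisfy
$$\mathrm{raw}_g(x)\ge u-\beta(y)>\mathrm{val}_g(x).$$
By Lemma 2, there are at most $3\gamma\sum_y n_g(u-\beta(y))$ such assignments, where the sum is over $y$ with $\beta(y)$ finite. This sum counts distinct assignments $(x,y)$, and by (2) all of them satisfy $s^{j-1}\ge u$. So step $j$ removes at most a fraction $3\gamma$ of the tail. Multiplying over all steps proves the lemma. ∎

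### Proof of Theorem 3

Clipping ensures $|Q_g|\le J$ and $|T_g|\le J^2$ on every execution. Equation (1) adds $O(J)$ gates per threshold, so all circuits have polynomial size. Each threshold is a label plus at most two earlier thresholds, so their bit lengths are polynomial too. There are at most $|D|J^2$ calls to $\mathsf{Count}$, and all are accurate with probability at least $1-\delta$.

Rounding never increases a value. Hence $C_o^*(u)$ accepts only assignments with $s_D\ge u$. By Lemma 3, it accepts at least a fraction $1-3\gamma|D|=1-3\varepsilon/4$ of them. Finally, $\hat\tau(u)$ estimates its number of models within a factor $1+\gamma\le1+\varepsilon/4$. ∎

### Proof of Lemma 4

At the leaf of variable $i$, put $\mathrm{val}_v(x)=s_ix$. At an internal node, put $\mathrm{raw}_v=\mathrm{val}_{v'}+\mathrm{val}_{v''}$. Let $\mathrm{val}_v$ be the largest score in $L_v$ that is at most $\mathrm{raw}_v$, or $-\infty$ if there is none. By induction and bilinearity,
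$$d_j=\sum_{x:\ \mathrm{raw}_v(x)=t_j}f_v(x),\tag{3}$$
and the vectors stored in $L_v$ with score $t$ sum to $\sum_{x:\,\mathrm{val}_v(x)=t}f_v(x)$.

At a leaf, $\sum_x\|f_v(x)\|_1\le2rA$. Also $\|B_v(d',d'')\|_1\le rA\|d'\|_1\|d''\|_1$. It follows that $\sum_x\|f_v(x)\|_1\le R$ at every node. The columns of $G$ are sums over disjoint sets of assignments, so $\operatorname{tr}(GG^{\mathsf T})\le R^2$.

Let $\Phi$ be the product of the non-zero eigenvalues of $GG^{\mathsf T}$. Up to sign, it is a non-zero coefficient of the characteristic polynomial of an integer matrix. Hence $1\le\Phi\le R^{2r}$.

At most $r$ appended vectors increase the rank of $G$. Any other appended vector is $\Delta=Ga$, where the solution $a$ of least norm has $\|a\|_2>\gamma$. Apply the matrix determinant lemma on the column space of $G$. Appending $\Delta$ multiplies $\Phi$ by
$$1+\Delta^{\mathsf T}(GG^{\mathsf T})^{\dagger}\Delta=1+\|a\|_2^2>1+\gamma^2\ge e^{\gamma^2/2},$$
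where $\dagger$ denotes the pseudoinverse. For each of the at most $r$ positive ranks, this happens at most $4r\gamma^{-2}\ln R$ times. This gives the bound on $|L_v|$.

At the end of each iteration, $\Delta=Ga$ for some $a$ whose entries are at most $\gamma$ in absolute value, with $a=0$ after a reset. The columns of $G$ are sums of disjoint groups of the vectors $d_1,\dots,d_j$. The second claim follows from the triangle inequality. ∎

### Proof of Theorem 4

By Lemma 4, the lists have polynomial length. Their scores are at most $W$ in absolute value, and their vector entries at most $R$. So all arithmetic takes polynomial time.

Switch on the rounding at one internal node at a time, children first. At each stage, consider the sum of $f(\sigma)$ over assignments whose current total score is at least $u$. It starts at $\tau_f(u)$ and ends at $\hat\tau(u)$.

Consider the step at $v$, and write $\sigma=(x,y)$, with $x$ assigning the variables below $v$. No ancestor of $v$ rounds yet. The total score thus changes from $\mathrm{raw}_v(x)+\beta(y)$ to $\mathrm{val}_v(x)+\beta(y)$, for some function $\beta$. Both quantities are at most $s(x,y)$. By bilinearity, $f(x,y)=\langle\varphi_y,f_v(x)\rangle$ for a vector $\varphi_y$ that depends only on $y$.

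Fix $y$, and let $j$ be the last index with $t_j+\beta(y)\ge u$. If there is none, this $y$ contributes no change. Otherwise, the assignments $x$ that fall below the threshold are those with raw score $t_i$, where $i\le j$ and nothing was appended in iterations $i,\dots,j$. By (3), their vectors sum to the value of $\Delta$ at the end of iteration $j$. By Lemma 4, the change has absolute value
$$|\langle\varphi_y,\Delta\rangle|\le\gamma\sum_{i\le j}|\langle\varphi_y,d_i\rangle|\le\gamma\sum_{x:\ s(x,y)\ge u}|f(x,y)|.$$
Summing over $y$ bounds the change at this step by $\gamma\,\tau_{|f|}(u)$. There are $n-1$ steps, and $\gamma=\varepsilon/n$. ∎

### Proof of Corollary 1

Take the edges as variables and the negated lengths as scores. Root the branch decomposition by subdividing an edge. At each node, at most $k$ *boundary* vertices meet edges both below and outside the node. Call a vertex *interior* if all its edges are below the node.

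Recording the degrees of the boundary vertices in $\{0,1,2\}$ gives a network of width $3^k$. It tests whether an edge set $X$ has degree one at the terminals and degree two elsewhere.

Next, let $c_e$ be the oriented incidence vector of edge $e$, with the coordinate of one terminal deleted. At each node, form the exterior product of the $c_e$ over the edges of $X$ below it, in leaf order. Keep only the coordinates that contain every interior vertex other than the deleted one. The other coordinates cannot contribute to the top coordinate at the root, because no outside edge meets an interior vertex.

The exterior product is bilinear, so this is a network of width $2^k$. Its value is zero unless $X$ has one edge fewer than there are vertices. In that case it is a determinant of the reduced incidence matrix, which is $\pm1$ for a spanning tree and zero otherwise.

The square of this network times the degree test is the indicator of the required Hamiltonian paths. It has width at most $12^k$, and Theorem 4 applies. ∎
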